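# Negative Transfer from a Perfect Source in Cp-based Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much harm a perfect source task can do to feature selection by Mallows' Cp. A source is perfect if it has the same regression coefficients and the same normalized Gram matrix as the target. The TLCp procedure of Chen, Sahinidis and Gao then pools the two samples. We prove that, with $k$ features, pooling can multiply the prediction risk by a factor of order $k/\log k$, and that no larger order is possible. The mean squared error (MSE) of the coefficients can grow by a factor exponential in $k$. The prescribed complexity penalty is a critical value. Lowering it by any fixed fraction makes the worst factor for prediction of order $k$, while raising it by a fraction $\tau\le1$ gives the order $\min\{k/\log k,\tau^{-2}\}$. The lower bound rests on designs for which Cp, applied to pure noise, returns a fit whose variance in one fixed direction is proportional to $k$. Finally, we show that doubling an i.i.d. Gaussian sample can also multiply the risk of ordinary Cp by a factor of order $k/\log k$.

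## 1. Introduction

Mallows' Cp (Mallows, 1973) and Akaike's information criterion (Akaike, 1974) are standard tools for choosing the features of a linear model. When data are scarce, it is natural to supply them with observations from a related task. Chen et al. (2021) proposed the TLCp procedure for this purpose. It combines Cp with the parameter sharing scheme of Evgeniou and Pontil (2004) and comes with explicit tuning rules. For orthogonal designs, they showed that TLCp has a smaller MSE than Cp when the tasks are close enough and the coefficients avoid an intermediate range. For non-orthogonal designs, their guarantees are asymptotic.

Their analysis treats the dissimilarity between the tasks as the obstacle to transfer. We remove this obstacle completely and ask what remains: *if the source task is identical to the target task, how much worse than Cp can TLCp be?* For least squares, an identical source of equal size halves the risk. For Cp, the added data also change which model is selected.

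The closest earlier work concerns learning curves. Viering et al. (2019) asked which learners always improve with more data, and Loog et al. (2019) gave empirical risk minimizers that do not. Nakkiran (2019) analyzed the increase in the risk of minimum-norm least squares as the sample size approaches the dimension. In the positive direction, Sellke and Yin (2025) proved monotonicity of maximum likelihood in well-specified Gaussian and Gamma models. Our setting is also well specified and Gaussian, and the sample size may be arbitrarily large compared with the dimension.

Other irregularities of subset selection are well documented. They include its instability (Breiman, 1996), its excess degrees of freedom (Tibshirani, 2015; Mikkelsen and Hansen, 2018), its explosion below a minimal penalty (Birgé and Massart, 2007), and the unbounded scaled risk of consistent selectors (Leeb and Pötscher, 2008). None of these results determines how far the risk of Cp at a fixed coefficient vector can rise when data are added.

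We make four contributions. (1) We prove that the worst ratio of the prediction risks of TLCp and Cp has exact order $k/\log k$. (2) We determine how this order depends on the penalty of TLCp. A transition occurs at relative changes of order $\sqrt{\log k/k}$. (3) We construct designs on which the Cp fit to pure noise has variance of order $k$ in a single direction. (4) We extend the lower bound to random designs with unknown variance, and show that the worst ratio of coefficient MSEs is exponential in $k$.

Section 2 sets up the problem. Section 3 studies Cp with non-orthogonal designs, and Section 4 derives the main result, Theorem 10. Section 5 gives extensions and Section 6 concludes. The proofs and a list of symbols are in the appendices.

## 2. Background

This section defines the two estimators and reduces their comparison to a problem about a Gaussian mean.

### 2.1 Preliminaries

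The target and source samples have sizes $n,m\ge k\ge2$ and satisfy
$$\mathbf y=\mathbf X\beta+\varepsilon,\qquad \tilde{\mathbf y}=\tilde{\mathbf X}(\beta+\delta)+\tilde\varepsilon .$$
The noise vectors are independent, with laws $\mathcal N(0,\sigma_1^2I)$ and $\mathcal N(0,\sigma_2^2I)$ and known variances. We call the source **perfect** if
$$\delta=0,\qquad \mathbf X^\top\mathbf X/n=\tilde{\mathbf X}^\top\tilde{\mathbf X}/m=\Sigma,$$
where $\Sigma$ is positive definite. We assume this throughout. The source multiplies the Fisher information by
$$\rho=1+\frac{m\sigma_1^2}{n\sigma_2^2}>1,$$
and we put $a=\sqrt\rho$. An independent replication of the target experiment has $\rho=2$.

We write $z$ for a standard normal vector, $Z$ for a standard normal variable, and $E_j$ for the span of the first $j$ coordinate vectors. We set $\omega_k=\sqrt{\log k/k}<1$. Unless stated otherwise, $c,C>0$ and the constants implied by $\asymp$ depend only on $\rho$ and on the penalty $\lambda$ defined next.

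### 2.2 Mallows' Cp and TLCp

We measure penalties in units of the noise variance. The Cp estimator is
$$\hat\beta=\arg\min_w\ \sigma_1^{-2}\|\mathbf y-\mathbf Xw\|^2+\lambda\|w\|_0 ,$$
and Mallows' choice is $\lambda=2$.

When $\delta=0$, the tuning rule of Chen et al. (2021, Theorem 20) weights the two tasks by $\lambda_1=\sigma_2^2$ and $\lambda_2=\sigma_1^2$ and forces their coefficients to agree. Writing their complexity penalty as $\lambda_4=\lambda'\sigma_1^2\sigma_2^2$, the TLCp estimator becomes
$$\hat w=\arg\min_w\ \sigma_1^{-2}\|\mathbf y-\mathbf Xw\|^2+\sigma_2^{-2}\|\tilde{\mathbf y}-\tilde{\mathbf X}w\|^2+\lambda'\|w\|_0 .\tag{1}$$
Their rule gives $\lambda'=\lambda$, but we allow any $\lambda'>0$. Our object of study is the worst risk ratio
$$H_k=\sup_{\Sigma,\beta}\frac{\mathbb E\|\mathbf X(\hat w-\beta)\|^2}{\mathbb E\|\mathbf X(\hat\beta-\beta)\|^2}.$$

### 2.3 Canonical Form

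A **design of order $k$** is an invertible $k\times k$ matrix $A$. For $S\subseteq\{1,\dots,k\}$, let $V_S$ be the span of the columns indexed by $S$, and let $P_S$ be the orthogonal projector onto $V_S$. For $y\in\mathbb R^k$, define
$$G_\lambda(y)=\min_S\{\|y-P_Sy\|^2+\lambda|S|\},$$
$$F_\lambda(y)=\|y\|^2-G_\lambda(y)=\max_S\{\|P_Sy\|^2-\lambda|S|\}.$$
We call $\|P_Sy\|^2-\lambda|S|$ the **gain** of the model $V_S$. Let $\hat S_\lambda(y)$ maximize the gain. Ties occur only on a closed null set and are broken by a fixed ordering. The fit and its risk are
$$\hat\mu_\lambda(y)=P_{\hat S_\lambda(y)}\,y,\qquad r_\lambda(\mu)=\mathbb E\|\hat\mu_\lambda(\mu+z)-\mu\|^2 .$$

**Proposition 1.** *Let $A^\top A=n\Sigma/\sigma_1^2$ and $\mu=A\beta$. Then $A(\hat\beta-\beta)$ has the law of $\hat\mu_\lambda(\mu+z)-\mu$, and $aA(\hat w-\beta)$ has the law of $\hat\mu_{\lambda'}(a\mu+z)-a\mu$. Hence*
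$$H_k=\sup_{A,\mu}\frac{r_{\lambda'}(a\mu)}{\rho\,r_\lambda(\mu)}.\tag{2}$$

*Proof.* See Appendix A.

A perfect source therefore acts by stretching the signal from $\mu$ to $a\mu$.

## 3. Analysis of Mallows' Cp with Non-orthogonal Design

In this section, we first give bounds that hold for every design. We then construct the designs used in the lower bound.

### 3.1 General Risk Bounds

**Proposition 2.** *Let $\lambda>0$, and let $\Lambda\le k$ be the largest eigenvalue of the Gram matrix of the normalized columns of $A$. For every $\mu$:*

1. $c_\lambda k/\Lambda\le r_\lambda(\mu)\le(1+\sqrt\lambda)^2k$, *where* $c_\lambda=\mathbb E(|Z|-\sqrt\lambda)_+^2$;
2. $\mathbb E|\hat S_\lambda(\mu+z)|\le2(1+\lambda)\,r_\lambda(\mu)$.

*Proof.* See Appendix A.

By the first part, the ratio in (2) is at most $(1+\sqrt{\lambda'})^2\Lambda/(\rho c_\lambda)$. Severe negative transfer thus requires highly correlated features, and we turn to these next.

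### 3.2 Limit Designs

A **limit design** of order $k$ is a family of subspaces $(V_S)$ whose projectors are limits of the projectors of a sequence of designs. Each $V_S$ has dimension $|S|$, although different sets may give the same subspace. Gains, fits and risks are defined as before.

**Lemma 3.** *Limit designs have the following properties.*

1. *Along an approximating sequence of designs, $\hat\mu_\lambda(\mu+z)$ and $|\hat S_\lambda(\mu+z)|$ converge in $L^2$. In particular, Proposition 2(2) holds for limit designs, and they may be included in the supremum (2).*
2. *The nested family $V_S=E_{|S|}$ is a limit design. A direct sum of limit designs is a limit design, and its risk is the sum of the risks.*
3. *If $(V_S)$ is a limit design of order $M$ and $d\ge1$, there is a limit design of order $d+M$ whose subspaces are exactly*
$$E_j\oplus\{0\}\quad(0\le j<d),\qquad \mathbb R^d\oplus V_S\quad(S\subseteq\{1,\dots,M\}).\tag{3}$$

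*Proof.* See Appendix A.

We call the two kinds of model in (3) **short** and **long**. Before Cp can use any of the last $M$ coordinates, it must pay for all of the first $d$. This happens even though Cp searches over all subsets of the features.

### 3.3 Cp Applied to Pure Noise

One might expect the minimal Cp value to be smallest, on average, when there is no signal. This is false.

**Lemma 4.** *For every $\lambda>1$, there are a design of some order $q$ and a vector $h\in\mathbb R^q$ with $\mathbb EG_\lambda(h+z)<\mathbb EG_\lambda(z)$.*

*Proof.* See Appendix A.

The columns of this design are nearly parallel. Near the origin, the lines they span are almost indistinguishable. Far from the origin the lines spread apart, and choosing among them fits part of the noise at no extra penalty.

Now take many copies of this design and compress the direction $(h,\dots,h)$. It becomes cheap for Cp to act as though all copies contained the signal $h$, or all contained $-h$. The mechanism is borrowed from spontaneous magnetization in the Curie–Weiss model (see Ellis, 1985).

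**Theorem 5.** *Let $\lambda>1$. For every sufficiently large multiple $M$ of $q$, there are a design of order $M$ and a unit vector $u$ such that*
$$\mathbb E|\langle\hat\mu_\lambda(z),u\rangle|\ge c\sqrt M,\qquad \mathbb EF_\lambda(z)\ge cM .$$

*Proof.* See Appendix A.

By symmetry $\langle\hat\mu_\lambda(z),u\rangle$ has mean zero, so its variance is of order $M$. This order is maximal, because $\|\hat\mu_\lambda(z)\|\le\|z\|$. In contrast, least squares with a fixed convex penalty has a 1-Lipschitz fit, whose variance in every direction is at most 1.

**Corollary 6.** *For the design in Theorem 5, let $\phi(t)=\mathbb EF_\lambda(tu+z)$. There is $t_0=t_0(\lambda)$ such that, for $t_0\le t\le\sqrt M$,*
$$\phi(t)\ge cM,\qquad \phi(at)-\phi(t)\ge c\,t\sqrt M .$$

*Proof.* See Appendix A.

A signal of length $t$ raises the expected gain of any fixed model by at most $t^2$. Corollary 6 shows that it can raise the expected best gain by order $t\sqrt M$.

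## 4. Negative Transfer for the TLCp Approach

In this section, we derive matching lower and upper bounds for $H_k$.

### 4.1 Lower Bound

The best gain fluctuates on the scale $\sqrt M$. If its mean moves by a large multiple of $\sqrt{M\log M}$, we can choose $d$ in (3) so that Cp selects a short model before the move and a long one after it.

**Proposition 7.** *Let $\lambda>1$. There are constants $K,L$, depending only on $\lambda$, with the following property. Take a design of order $M\ge2$, vectors $\nu,\nu'$ of length at most $\sqrt M$, and $0<\lambda'\le(1+\omega_M)\lambda$. Put $f=\mathbb EF_\lambda(\nu+z)$ and $f'=\mathbb EF_{\lambda'}(\nu'+z)$, and suppose that*
$$f'-f\ge K\sqrt{M\log M}.$$
*Then for every $k\ge LM$ there is a limit design of order $k$ with*
$$r_\lambda(\mu)\le\|\nu\|^2+C,\qquad r_{\lambda'}(\mu')\ge cf,$$
*where $\mu,\mu'$ are obtained from $\nu,\nu'$ by inserting zeros in the same positions.*

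*Proof.* See Appendix A.

By Corollary 6, a signal with $\|\nu\|^2\asymp\log M$ meets this condition with $\nu'=a\nu$.

### 4.2 Upper Bounds

The union of two selected sets is itself a candidate model. This yields a deterministic comparison between fits to different data.

**Lemma 8.** *Let $y_1,y_2\in\mathbb R^k$, $S_1=\hat S_\lambda(y_1)$, $\hat\mu_1=\hat\mu_\lambda(y_1)$ and $\hat\mu_2=\hat\mu_{\lambda'}(y_2)$. Let $\gamma>0$ satisfy $\eta:=1-\gamma^2\lambda/\lambda'>0$. For any set $T$ and any $x\in V_{S_1\cup T}$,*
$$\|\hat\mu_2-x\|^2\le\frac4{\eta^2}\|y_2-x-\gamma(y_1-\hat\mu_1)\|^2+\frac{2\lambda'}{\eta}(|S_1|+2|T|).$$

*Proof.* See Appendix A.

When $\lambda'>\lambda$, we may take $\gamma=1$. When $\lambda'=\lambda$, we shrink the noise slightly and then undo the shrinkage by a change of measure.

**Proposition 9.** *Let $\lambda>0$.*

1. *If $\lambda'>\lambda$ and $\eta=1-\lambda/\lambda'$, then $H_k\le2+8/\eta^2+8\lambda'(1+\lambda)/\eta$.*
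2. *If $(1-\omega_k/8)\lambda\le\lambda'\le2\lambda$, then $H_k\le Ck/\log k$.*

*Proof.* See Appendix A.

### 4.3 Exact Order and Parameter Tuning

**Theorem 10.** *Fix $\lambda>1$ and $\rho>1$, and write $\lambda'=(1+\tau)\lambda$. There is $C_0=C_0(\lambda)$ such that, uniformly in $k\ge2$ and $\tau$,*
$$H_k\asymp\begin{cases}\min\{k/\log k,\ \tau^{-2}\},&-\omega_k/8\le\tau\le1,\\[2pt] k,&-1<\tau\le-C_0\,\omega_k .\end{cases}$$
*For every $-1<\tau\le0$, we have $ck/\log k\le H_k\le Ck$. In particular, under the tuning rule of Chen et al. (2021),*
$$H_k\asymp\frac{k}{\log k}.$$

*Proof.* See Appendix A.

Theorem 10 shows that no condition on task dissimilarity alone can extend the orthogonal guarantee for TLCp to all designs, even up to a constant factor. It also locates the prescribed penalty exactly at a transition. Any fixed increase of the penalty bounds the harm independently of $k$, and any fixed decrease makes it as large as Proposition 2 permits.

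## 5. Extensions

We now change the loss, the sampling model and the selection criterion in turn.

### 5.1 MSE of the Regression Coefficients

Chen et al. (2021) measure accuracy by the coefficient MSE, which is proportional to the prediction risk for orthogonal designs. Define
$$H_k^{\mathrm{MSE}}=\sup_{\Sigma,\beta}\frac{\mathbb E\|\hat w-\beta\|^2}{\mathbb E\|\hat\beta-\beta\|^2}.$$

**Theorem 11.** *Fix $\lambda>1$, $\rho>1$ and $0<\lambda'<1+\rho(\lambda-1)$. With constants that may also depend on $\lambda'$,*
$$c\,e^{ck}\le H_k^{\mathrm{MSE}}\le Ck^{5/2}e^{\lambda k/2}.$$

*Proof.* See Appendix A.

The range of penalties always includes $\lambda'=\lambda$. For $\lambda=\rho=2$ and $2<\lambda'<3$, the harm to prediction is bounded while the harm to the coefficients is still exponential.

### 5.2 Random Design and Unknown Variance

Consider $N$ i.i.d. pairs with $x_i\sim\mathcal N(0,\Sigma)$ and $y_i=x_i^\top\beta+\varepsilon_i$, where the $\varepsilon_i$ are standard normal and independent of the $x_i$. Let $\hat\beta_N$ minimize the residual sum of squares plus $2\hat\sigma^2\|w\|_0$, where $\hat\sigma^2$ is the residual mean square of the full model. Its excess prediction risk is
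$$R_N=\mathbb E(\hat\beta_N-\beta)^\top\Sigma(\hat\beta_N-\beta).$$

**Corollary 12.** *There is an absolute constant $c>0$ such that, for every $k\ge2$ and all sufficiently large $n$, some $\Sigma$ and $\beta$ satisfy*
$$R_{2n}\ge c\,\frac{k}{\log k}\,R_n .$$

*Proof.* See Appendix A.

Since $n/k$ may be arbitrarily large, this increase is unrelated to the interpolation threshold in double descent.

### 5.3 Other Feature Selection Criteria

With known variance, AIC coincides with Cp, so Theorems 10 and 11 apply to it. The Bayesian information criterion behaves differently, because its penalty grows when samples are pooled. For $m=n$ and $\sigma_1=\sigma_2$, it has $\lambda=\log n$ and $\lambda'=\log2n$. Proposition 9(1) then gives $H_k=O(\log^3n)$ uniformly in $k\le n$.

## 6. Conclusions

An identical source task can multiply the prediction risk of Cp by a factor of order $k/\log k$, and this order is sharp. A fixed increase of the pooled penalty removes the dependence on $k$.

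These are worst-case statements about the exact minimizers of the criteria. The extremal designs are nearly collinear, and we have not optimized the constants. The results do not contradict the orthogonal theory or the experiments of Chen et al. (2021). They show that a general guarantee for TLCp must account for the design as well as for the dissimilarity between the tasks.

## Appendix A. Proofs of Main Results

We use three standard inequalities (Boucheron et al., 2013; Laurent and Massart, 2000).

- For locally Lipschitz $g$, $\operatorname{Var}g(z)\le\mathbb E\|\nabla g(z)\|^2$.
- For $\ell$-Lipschitz $g$ and $x>0$, $\Pr\{g(z)-\mathbb Eg(z)\ge\ell\sqrt{2x}\}\le e^{-x}$.
- For $x>0$, $\Pr\{\chi_j^2-j\ge2\sqrt{jx}+2x\}\le e^{-x}$.

We also need six elementary facts. The subscript $\lambda$ is omitted when it is clear.

**(F1)** Comparison with the full and empty models gives $\|y-\hat\mu(y)\|^2\le G(y)\le\min\{\lambda k,\|y\|^2\}$. Hence
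$$\|\hat\mu(\mu+z)-\mu\|\le\|z\|+\sqrt{\lambda k}.$$

**(F2)** The function $\sqrt G$ is a minimum of 1-Lipschitz functions and is bounded by $\sqrt{\lambda k}$. Thus $G$ is $2\sqrt{\lambda k}$-Lipschitz.

**(F3)** The function $F$ is even and convex, with subgradient $2\hat\mu(y)$ at $y$. Since $\|\hat\mu(y)\|\le\|y\|$, we have $\operatorname{Var}F(\mu+z)\le4(k+\|\mu\|^2)$.

**(F4)** For every set $T$ and every $v\in V_{\hat S(y)\cup T}$,
$$|\langle y-\hat\mu(y),v\rangle|\le\sqrt{\lambda|T|}\,\|v\|.$$
Indeed, with $P=P_{\hat S\cup T}$, optimality of $\hat S$ gives $\|P(y-\hat\mu)\|^2=\|y-\hat\mu\|^2-\|y-Py\|^2\le\lambda|T|$.

**(F5)** Let $W$ be a $q\times q$ matrix such that, for every nonempty $S$, the first $|S|$ rows of the columns in $S$ form an invertible matrix. Let
$$A_\epsilon=\operatorname{diag}(\epsilon^{n_1},\dots,\epsilon^{n_q})W,\qquad n_1\le\dots\le n_q.$$
If $|S|=s$, and either $s=q$ or $n_s<n_{s+1}$, then $V_S\to E_s$ as $\epsilon\downarrow0$. Indeed, column operations show that $V_S$ is the column space of a matrix whose first $s$ rows form $I_s$ and whose other entries are $O(\epsilon^{n_{s+1}-n_s})$.

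**(F6)** For a vector or sequence $x$, let $x_{\le j}$ consist of its first $j$ entries, and put
$$\Xi(x)=\sum_{j\ge1}\|x_{\le j}\|^2\,\mathbf 1\{\|x_{\le j}\|^2\ge\lambda j\}.$$
Then $\|x_{\le j}\|^2-\lambda j\le\Xi(x)$ for all $j\ge0$. If $\lambda>1$, then $\Pr\{\chi_j^2\ge\lambda j\}$ decays exponentially. By Cauchy–Schwarz, $\Xi$ of an infinite standard normal sequence therefore has a finite mean $B=B(\lambda)$. This is the classical bounded overfitting of nested selection (Shibata, 1976; Woodroofe, 1982).

### Proof of Proposition 1

The quadratic part of (1) equals a constant plus $\rho\|A(\bar\beta-w)\|^2$, where the weighted least squares estimator $\bar\beta$ has law $\mathcal N(\beta,(\rho A^\top A)^{-1})$. Since $\|aw\|_0=\|w\|_0$, it follows that $aA\hat w=\hat\mu_{\lambda'}(aA\bar\beta)$. Moreover, $aA\bar\beta\sim\mathcal N(a\mu,I)$. The same argument without the source applies to $\hat\beta$. Finally, $\|\mathbf Xv\|^2=\sigma_1^2\|Av\|^2$, and every pair $(A,\mu)$ arises from some $(\Sigma,\beta)$. ∎

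### Proof of Proposition 2

Write $\theta=\hat\mu(\mu+z)-\mu$, $r=\mathbb E\|\theta\|^2$ and $s=\mathbb E|\hat S(\mu+z)|$.

(1) The upper bound follows from (F1). For a normalized column $u_j$, (F4) gives $|\langle z-\theta,u_j\rangle|\le\sqrt\lambda$. Hence
$$\Lambda\|\theta\|^2\ge\sum_j\langle\theta,u_j\rangle^2\ge\sum_j(|\langle z,u_j\rangle|-\sqrt\lambda)_+^2 .$$
Taking expectations proves the lower bound.

(2) We first show that $s\le\mathbb E\langle z,\theta\rangle$. This says that the search degrees of freedom studied by Tibshirani (2015) and Mikkelsen and Hansen (2018) are nonnegative. By (F3), $\hat\mu_i(y)$ is nondecreasing in $y_i$. For a nondecreasing $g$ of linear growth, integration by parts against the normal density $\varphi$ gives
$$\mathbb E[Zg(Z)]=\int\varphi\,dg\ge\mathbb Eg'(Z).$$
The Jacobian of $\hat\mu$ is almost everywhere $P_{\hat S}$, whose trace is $|\hat S|$. Summing over the coordinates proves the claim.

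Now let $(\theta^\circ,\hat S^\circ)$ be computed from an independent copy of $z$. Since $\theta-\theta^\circ\in V_{\hat S\cup\hat S^\circ}$, (F4) gives
$$\langle z-\theta,\theta-\theta^\circ\rangle\le\sqrt{\lambda|\hat S^\circ|}\,\|\theta-\theta^\circ\|.$$
We have $\mathbb E\langle z,\theta^\circ\rangle=0$, $\mathbb E\langle\theta,\theta-\theta^\circ\rangle\le r$ and $\mathbb E\|\theta-\theta^\circ\|^2\le2r$. Therefore
$$s\le r+\sqrt{2\lambda sr}\le r+s/2+\lambda r,$$
which is the assertion. ∎

### Proof of Lemma 3

(1) The gains of two distinct subspaces differ by a nonconstant polynomial in $y$. So for almost every $y$, a single subspace of the limit design maximizes the gain. At such a point, the fit and the selected dimension are continuous in the projectors, in $y$ and in $\lambda$. Dominated convergence applies by (F1). The denominators in (2) are bounded below by Proposition 2(1), so the ratios also converge.

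(2) Apply (F5) with $n_i=i-1$ and the Vandermonde matrix $W_{ij}=j^{\,i-1}$. Direct sums are limits of block diagonal designs, and their criterion separates over the blocks.

(3) First let $d=1$, and let $(V_S)$ come from a design with columns $A_1,\dots,A_M$. Put $A_{M+1}=0$ and consider the linearly independent columns
$$(1,\epsilon^jA_j),\qquad 1\le j\le M+1.$$
If $l$ is the largest element of a nonempty set $S$, the columns in $S$ span the same space as
$$(1,\epsilon^lA_l),\qquad (0,A_j-\epsilon^{l-j}A_l)\quad(j\in S\setminus\{l\}).$$
These vectors converge to a basis of $\mathbb R\oplus V_{S\setminus\{l\}}$. Every subset of $\{1,\dots,M\}$ occurs as $S\setminus\{l\}$, by taking $l=M+1$. This gives (3) for $d=1$.

The set of limit designs is closed, so the same operation can be applied to a limit design. Applying it $d$ times proves the claim. ∎

### Proof of Lemma 4

Split $z=(z_0,z',z'')\in\mathbb R\times\mathbb R^p\times\mathbb R^{q-p-1}$, and let
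$$Y=\min\{\|z'\|^2,\ 2\lambda,\ \lambda(p+1)-\Xi(z'')\}.$$
Then
$$Y\ge2\lambda-(2\lambda-\|z'\|^2)_+-(\Xi(z'')-\lambda(p-1))_+ .$$
The expectations of the last two terms tend to zero as $p\to\infty$, uniformly in $q$ by (F6). Fix $p$ so that $\mathbb EY\ge3\lambda/2$ for all $q>p+1$.

Let $W$ be a $q\times q$ matrix with a first row of ones and independent standard normal entries elsewhere. Let $v_j\in\mathbb R^p$ consist of entries $2,\dots,p+1$ of column $j$. The minors in (F5) are nonzero polynomials in the random entries, so almost surely none vanishes. By dominated convergence, $\mathbb E\min_{j\le q}\|z'-v_j\|^2\to0$ as $q\to\infty$. We can therefore fix $q$ and a realization of $W$ that satisfies the hypothesis of (F5) and has
$$\mathbb E_z\min_j\|z'-v_j\|^2\le\lambda/4 .$$

Define
$$A_\epsilon=\operatorname{diag}(1,\epsilon I_p,\epsilon^2,\epsilon^3,\dots,\epsilon^{q-p})W,\qquad h_\epsilon=(1/\epsilon,0,\dots,0),$$
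and let $G^\epsilon$ be the minimal criterion value for $A_\epsilon$.

*With the signal.* Column $j$ multiplied by $z_0+1/\epsilon$ equals $(z_0+1/\epsilon,\ v_j+O(\epsilon),\ O(\epsilon))$. Using one-column models,
$$\limsup_{\epsilon\downarrow0}G^\epsilon(h_\epsilon+z)\le\|z''\|^2+\lambda+\min_j\|z'-v_j\|^2 .$$

*Without the signal.* We bound the lower limit of $\|z-P_Sz\|^2+\lambda|S|-\|z''\|^2$ for each $S$, using (F5).

- If $|S|\le1$, then $V_S\to E_{|S|}$, and the limit is at least $\|z'\|^2$.
- If $2\le|S|\le p$, enlarge $S$ to a set of size $p+1$, whose span tends to $E_{p+1}$. The residual for $S$ is at least the residual for the larger set, so the lower limit is at least $2\lambda$.
- If $|S|=p+1+j$, the limit is $\lambda(p+1+j)-\|z''_{\le j}\|^2\ge\lambda(p+1)-\Xi(z'')$.

Hence $\liminf_{\epsilon\downarrow0}G^\epsilon(z)\ge\|z''\|^2+Y$. Since $0\le G^\epsilon\le\lambda q$, Fatou's lemma applies in both directions and gives
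$$\liminf_{\epsilon\downarrow0}\,\big[\mathbb EG^\epsilon(z)-\mathbb EG^\epsilon(h_\epsilon+z)\big]\ge\tfrac32\lambda-\tfrac54\lambda>0 .$$
Any sufficiently small $\epsilon$ proves the lemma. ∎

### Proof of Theorem 5

Take the design and the vector $h$ from Lemma 4, and let $\Delta>0$ be the difference of the two expectations there. Let $M=Nq$ with $N\ge8/\Delta$. Let $\bar A$ be block diagonal with $N$ copies of that design, and let $\bar G$ be its minimal criterion value. With $\bar h=(h,\dots,h)$,
$$\mathbb E\bar G(\bar h+z)=\mathbb E\bar G(z)-\Delta N .$$

Put $u=\bar h/\|\bar h\|$, $\Pi=I-uu^\top$ and $K_0=\|h\|+\sqrt{\lambda q}$. Fix $\kappa\in(0,1)$ with $2\kappa^2K_0^2\le\Delta/4$. Our design is
$$A=(\Pi+\kappa uu^\top)\bar A .$$
Its minimal criterion value is
$$G(z)=\min_{b}\big\{\|\Pi(z-\bar Ab)\|^2+(\langle z,u\rangle-\kappa\langle\bar Ab,u\rangle)^2+\lambda\|b\|_0\big\}.\tag{4}$$

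To bound (4) from above, let $\bar Ab$ be the fit of the design $\bar A$ to $\bar h+z$. Since $\Pi\bar h=0$, the first and third terms sum to at most $\bar G(\bar h+z)$. By (F1), $\|\bar Ab-z\|\le K_0\sqrt N$, so the middle term is at most $2\langle z,u\rangle^2+2\kappa^2K_0^2N$. Thus
$$\mathbb EG(z)\le\mathbb E\bar G(z)-\Delta N+2+\Delta N/4\le\mathbb E\bar G(z)-\Delta N/2 .\tag{5}$$
As $\mathbb E\bar G(z)\le M$, this gives $\mathbb EF(z)\ge\Delta N/2$, which is the second assertion.

Next let $b$ minimize (4), and put $U=\langle\hat\mu(z),u\rangle=\kappa\langle\bar Ab,u\rangle$. Using $b$ in the criterion for $\bar A$ gives
$$\bar G(z)\le G(z)+(\langle z,u\rangle-U/\kappa)^2 .$$
By (5), $2+2\mathbb EU^2/\kappa^2\ge\Delta N/2$, and so $\mathbb EU^2\ge\kappa^2\Delta N/8$. Also $\mathbb EU^4\le\mathbb E\|z\|^4\le3M^2$. Hölder's inequality now yields
$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge c\sqrt M .$$
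This is the first assertion. ∎

### Proof of Corollary 6

By (F3), $\phi$ is even and convex, so $\phi(t)\ge\phi(0)\ge cM$.

Let $X_\pm=F(z\pm tu)$ and $U=\langle\hat\mu(z),u\rangle$. The subgradient inequality gives $\max\{X_+,X_-\}\ge F(z)+2t|U|$. Both $X_\pm$ have mean $\phi(t)$ and variance at most $8M$. Hence
$$\phi(0)+2t\,\mathbb E|U|\le\phi(t)+\tfrac12\mathbb E|X_+-X_-|\le\phi(t)+\sqrt{8M}.$$
By Theorem 5, $\phi(t)-\phi(0)\ge ct\sqrt M$ once $t$ exceeds a constant $t_0$. Convexity gives $\phi(at)-\phi(t)\ge(a-1)(\phi(t)-\phi(0))$, which completes the proof. ∎

### Proof of Proposition 7

Set
$$d=\Big\lceil\frac{f+f'}{2(\lambda-1)}\Big\rceil,\qquad L=2+\frac2{\lambda-1}.$$
Since $0\le f<f'\le2M$, we have $d\ge1$ and $d+M\le LM$. Use the limit design (3), with means $\mu=(0,\nu)$ and $\mu'=(0,\nu')$ and noise $(g,z)\in\mathbb R^d\times\mathbb R^M$.

*The risk at $\mu$.* The best gain among long models is $\Psi=\|g\|^2-\lambda d+F_\lambda(\nu+z)$, and
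$$\mathbb E\Psi=f-(\lambda-1)d\le-\tfrac K2\sqrt{M\log M}.$$
Up to an additive constant, $\Psi$ is the sum of $\|g\|^2+\|z\|^2\sim\chi^2_{d+M}$ and $2\langle\nu,z\rangle-G_\lambda(\nu+z)$. The latter is $2(1+\sqrt\lambda)\sqrt M$-Lipschitz by (F2). Apply the two tail bounds with $x=2\log M$. For $K$ large enough, they give $\Pr\{\Psi\ge0\}\le2M^{-2}$.

A long model can be selected only if $\Psi\ge0$. By (F1), the squared error has second moment at most $CM^2$. Cauchy–Schwarz shows that long models contribute at most $C$ to the risk.

If a short model $E_j\oplus\{0\}$ is selected, its gain is nonnegative. Its squared error is then $\|\nu\|^2+\|g_{\le j}\|^2\le\|\nu\|^2+\Xi(g)$. Hence $r_\lambda(\mu)\le\|\nu\|^2+B+C$.

*The risk at $\mu'$.* Let $\Psi'=\|g\|^2-\lambda d+F_{\lambda'}(\nu'+z)$. Under the penalty $\lambda'$, the best long model beats the $j$-th short model if
$$\Psi'>\|g_{\le j}\|^2-\lambda j+(\lambda'-\lambda)(d-j).$$
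For every $j$, the right side is at most $\Xi(g)+\lambda L\sqrt{M\log M}$. On the other hand, the choice of $d$ and (F3) give
$$\mathbb E\Psi'\ge\tfrac K2\sqrt{M\log M}-(\lambda-1),\qquad \operatorname{Var}\Psi'\le2d+8M .$$
By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both $\Xi(g)\le4B$ and $\Psi'\ge\mathbb E\Psi'-2\sqrt{2d+8M}$. For $K$ large enough, a long model is selected on this event.

The expected selected dimension is therefore at least $d/2\ge f/(2\lambda-2)$. Since $\lambda'\le2\lambda$, Proposition 2(2) gives $r_{\lambda'}(\mu')\ge cf$.

Finally, if $k>d+M$, take the direct sum with a nested design of order $k-d-M$ that carries no signal. By (F6), this adds at most $B$ to the first risk. It does not decrease the second. ∎

### Proof of Lemma 8

Let $S_2=\hat S_{\lambda'}(y_2)$, $v=\hat\mu_2-x$ and $\xi=y_2-x-\gamma(y_1-\hat\mu_1)$. Comparing $\hat\mu_2$ with $x$ in the second criterion gives
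$$\|v\|^2+\lambda'|S_2|\le2\langle\xi,v\rangle+2\gamma\langle y_1-\hat\mu_1,v\rangle+\lambda'(|S_1|+|T|).$$
Since $v\in V_{S_1\cup S_2\cup T}$, (F4) gives
$$2\gamma\langle y_1-\hat\mu_1,v\rangle\le2\gamma\sqrt{\lambda(|S_2|+|T|)}\,\|v\|\le(1-\eta)\|v\|^2+\lambda'(|S_2|+|T|).$$
The terms in $|S_2|$ cancel, leaving
$$\eta\|v\|^2\le2\langle\xi,v\rangle+\lambda'(|S_1|+2|T|).$$
The bound $2\langle\xi,v\rangle\le\eta\|v\|^2/2+2\|\xi\|^2/\eta$ completes the proof. ∎

### Proof of Proposition 9

Fix $A$ and $\mu$. Put $y_1=\mu+z$, $\theta=\hat\mu_1-\mu$, $r=r_\lambda(\mu)$ and $r'=r_{\lambda'}(a\mu)$.

(1) Apply Lemma 8 with $y_2=a\mu+z$, $\gamma=1$, $T=\emptyset$ and $x=a\hat\mu_1$. Then $y_2-x-(y_1-\hat\mu_1)=-(a-1)\theta$. By Proposition 2(2),
$$\mathbb E\|\hat\mu_2-x\|^2\le\frac{4(a-1)^2}{\eta^2}\,r+\frac{4\lambda'(1+\lambda)}{\eta}\,r .$$
Since $x-a\mu=a\theta$, we have $r'\le2\rho r+2\mathbb E\|\hat\mu_2-x\|^2$. Dividing by $\rho r$ proves the claim.

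(2) *A sparse approximation of the signal.* By Proposition 2(2), $\mathbb E(|S_1|+\|\theta\|^2)\le Cr$. Choosing one realization gives a fixed set $T$ and a decomposition $\mu=\mu_0+h$ with
$$\mu_0\in V_T,\qquad |T|+\|h\|^2\le Cr .$$

*The risk under slightly smaller noise.* Let $s=\omega_k/4\le1/4$ and $\gamma^2=1-s$. The assumption on $\lambda'$ gives $\eta=1-\gamma^2\lambda/\lambda'\ge\omega_k/8$. Apply Lemma 8 with
$$y_2=a\mu_0+\gamma(h+z),\qquad x=a\mu_0+\gamma(\hat\mu_1-\mu_0).$$
Here $y_2-x=\gamma(y_1-\hat\mu_1)$, so $\mathbb E\|\hat\mu_2-x\|^2\le C\sqrt k\,r$. Also $x-a\mu=\gamma\theta-(a-\gamma)h$.

Let $\ell(y)=\|\hat\mu_{\lambda'}(y)-a\mu\|$, and let $\mathbb Q=\mathcal N(a\mu_0+\gamma h,\gamma^2I)$ be the law of $y_2$. The two preceding facts give
$$\mathbb E_{\mathbb Q}\ell^2\le C\sqrt k\,r .$$

*Change of measure.* Let $\mathbb P=\mathcal N(a\mu,I)$, so that $r'=\mathbb E_{\mathbb P}\ell^2$. A Gaussian integral gives
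$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\Big(1+\frac{s^2}{1-2s}\Big)^{k/2}\exp\Big(\frac{(a-\gamma)^2\|h\|^2}{1-2s}\Big)\le k^{1/16}e^{Cr}.$$
By Cauchy–Schwarz, $(\mathbb E_{\mathbb P}\ell)^2\le Ck^{9/16}re^{Cr}$. By (F1), $\mathbb E_{\mathbb P}\ell^4\le Ck^2$. Hölder's inequality therefore gives a constant $C_1$ with
$$r'\le(\mathbb E_{\mathbb P}\ell)^{2/3}(\mathbb E_{\mathbb P}\ell^4)^{1/3}\le C_1k^{7/8}e^{C_1r}.$$

If $r\le\log k/(16C_1)$, then $r'/r\le Ck^{15/16}$, because $r\ge c_\lambda$. Otherwise $r'/r\le Ck/\log k$, because $r'\le Ck$. Both cases give the claim. ∎

### Proof of Theorem 10

*Upper bounds.* Proposition 2(1) gives $H_k\le Ck$ for all $\tau\le1$. Proposition 9(2) gives $H_k\le Ck/\log k$ for $-\omega_k/8\le\tau\le1$. For $0<\tau\le1$, Proposition 9(1) applies with $\eta\ge\tau/2$ and gives $H_k\le C\tau^{-2}$. For $-\omega_k/8\le\tau\le0$, the minimum in the theorem equals $k/\log k$.

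*A baseline.* Take $A=I$ and let every coordinate of $\mu$ tend to infinity. Both risks in (2) tend to $k$, so
$$H_k\ge1/\rho .\tag{6}$$

*The first lower bound.* For all $-1<\tau\le1$, we show that $H_k\ge c\,b_k$, where $b_k=\min\{k/\log k,\tau_+^{-2}\}$ and $0^{-2}=\infty$.

Suppose that $\tau\le\omega_M$. Use the design of Theorem 5 with $t=K_1\sqrt{\log M}$, $\nu=tu$ and $\nu'=a\nu$. Since $F_{\lambda'}\ge F_\lambda-\lambda\omega_MM$, Corollary 6 gives
$$f\ge cM,\qquad f'-f\ge(cK_1-\lambda)\sqrt{M\log M}.$$
Fix $K_1$ so that $cK_1-\lambda\ge K$. Then fix a multiple $M_0\ge3$ of $q$ so large that, from $M_0$ on, Theorem 5 applies and $t_0\le t\le\sqrt M/a$.

Call a multiple $M$ of $q$ feasible if $M_0\le M\le k/L$ and $\tau\le\omega_M$. For feasible $M$, Proposition 7 gives $r_\lambda(\mu)\le C\log M$ and $r_{\lambda'}(a\mu)\ge cM$. Hence $H_k\ge cM/\log M$.

If $M_0$ is not feasible, then $b_k\le C$ and (6) suffices. Otherwise take the largest feasible $M$. As $M+q\le2M$ is not feasible, either $k<2LM$ or $\tau_+^{-2}<2M/\log M$. In both cases $b_k\le CM/\log M$.

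*The second lower bound.* Let $\tau\le-C_0\omega_k$ and $M=\lfloor k/L\rfloor$. By (6), we may assume $M\ge2$, so that $M\ge k/(2L)$. Use the design $I_M$ with $\nu=\nu'=0$. Then $f=M\,\mathbb E(Z^2-\lambda)_+$ and
$$f'-f\ge M(\lambda-\lambda')\Pr\{Z^2>\lambda\}\ge C_0\lambda\Pr\{Z^2>\lambda\}\sqrt{\frac{M\log M}{2L}} .$$
For $C_0$ large enough, Proposition 7 gives $r_\lambda(0)\le C$ and $r_{\lambda'}(0)\ge ck$. ∎

### Proof of Theorem 11

Let $\theta=\hat\mu_\lambda(\mu+z)-\mu$ and $\theta'=\hat\mu_{\lambda'}(a\mu+z)-a\mu$. By Proposition 1, the ratio of the MSEs is
$$\frac{\mathbb E\|A^{-1}\theta'\|^2}{\rho\,\mathbb E\|A^{-1}\theta\|^2}.\tag{7}$$

*Upper bound.* Let $u$ be a top right singular vector of $A^{-1}$. By (F1), $\|z-\theta\|\le\sqrt{\lambda k}$, so
$$\mathbb E\|A^{-1}\theta\|^2\ge\|A^{-1}\|^2\,\mathbb E\langle\theta,u\rangle^2\ge\|A^{-1}\|^2\,\mathbb E(|Z|-\sqrt{\lambda k})_+^2 .$$
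For $x\ge1$, integration over $[x,x+1/x]$ gives $\mathbb E(|Z|-x)_+^2\ge cx^{-3}e^{-x^2/2}$. The numerator of (7) is at most $Ck\|A^{-1}\|^2$. The upper bound follows.

*Lower bound.* Use the designs $A_\epsilon$ from the proof of Lemma 3(2), which converge to the nested design. If $e_k$ is the last coordinate vector, then $\epsilon^{k-1}A_\epsilon^{-1}\to W^{-1}e_ke_k^\top$. By Lemma 3(1), the ratio (7) converges to
$$\mathbb E(\theta'_k)^2\big/\big(\rho\,\mathbb E\theta_k^2\big),$$
computed for the nested design.

The assumption on $\lambda'$ allows us to choose $\alpha$ with $(\lambda'-1)_+/\rho<\alpha<\lambda-1$. Let $\mu=\sqrt{\alpha k}\,e_{k-1}$. The last coordinate of the error equals $z_k$ if the full model is selected, and zero otherwise.

Without the source, selection of the full model requires $\|\mu+z\|^2\ge\lambda k$. For small $s>0$,
$$k^{-1}\log\mathbb Ee^{s\|\mu+z\|^2}=-\tfrac12\log(1-2s)+\frac{\alpha s}{1-2s}=(1+\alpha)s+O(s^2).$$
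Since $1+\alpha<\lambda$, this event has probability at most $e^{-ck}$. Cauchy–Schwarz gives $\mathbb E\theta_k^2\le\sqrt3\,e^{-ck/2}$.

With the source, let $\mathcal E$ be the event that $E_{k-1}$ beats all smaller models:
$$(\sqrt{\rho\alpha k}+z_{k-1})^2>\lambda'+\max_{0\le j\le k-2}\ \sum_{i=j+1}^{k-2}(\lambda'-z_i^2).$$
After division by $k$, the left side tends in probability to $\rho\alpha$. The right side tends to $(\lambda'-1)_+$, by Kolmogorov's maximal inequality. Thus $\Pr(\mathcal E)\to1$.

The event $\mathcal E$ is independent of $z_k$, and the full model is selected on $\mathcal E\cap\{z_k^2>\lambda'\}$. Hence $\mathbb E(\theta_k')^2\ge c$ for large $k$, which proves the bound for those $k$. The example used for (6) covers the remaining values. ∎

### Proof of Corollary 12

By Theorem 10 with $\lambda=\lambda'=\rho=2$, there are a design $A$ and a vector $\mu$ with
$$\frac{r_2(\sqrt2\mu)}{2r_2(\mu)}\ge\frac{ck}{\log k}.$$
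Put $\Sigma=A^\top A$ and $\beta=A^{-1}\mu/\sqrt n$. It suffices to show that $NR_N\to r_2(\sqrt j\,\mu)$ for $N=jn$ and $j\in\{1,2\}$.

Write the feature matrix as $\Gamma A$, where $\Gamma$ has independent standard normal entries. Set
$$\Omega=(\Gamma^\top\Gamma/N)^{1/2},\qquad z=\Omega^{-1}\Gamma^\top\varepsilon/\sqrt N.$$
Then $z$ is standard normal, and $z$, $\Omega$ and $\hat\sigma$ are independent. Up to a constant, the residual sum of squares at $w$ is $\|z+\sqrt N\,\Omega A(\beta-w)\|^2$.

Let $\hat\mu$ be the fit with design $\Omega A$, data $\sqrt j\,\Omega\mu+z$ and penalty $2\hat\sigma^2$. Then $N$ times the loss of $\hat\beta_N$ equals
$$\|\Omega^{-1}(\hat\mu-\sqrt j\,\Omega\mu)\|^2 .\tag{8}$$
As $n\to\infty$, $\Omega\to I$ and $\hat\sigma\to1$ in probability. By the continuity shown in the proof of Lemma 3(1), (8) converges in distribution to the squared error whose mean is $r_2(\sqrt j\,\mu)$.

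By (F1), (8) is at most $\|\Omega^{-2}\|(\|z\|+\hat\sigma\sqrt{2k})^2$. This is bounded in $L^2$ for large $N$, since the inverse Wishart matrix $\Omega^{-2}$ has bounded second moments. The expectations therefore converge. ∎

## Appendix B. Notation

| Symbol | Meaning |
|---|---|
| $\hat\beta$, $\hat w$ | Cp and TLCp estimators |
| $\lambda$, $\lambda'=(1+\tau)\lambda$ | Their penalties, in units of the noise variance |
| $\rho=a^2$ | Factor by which the source increases the information |
| $H_k$, $H_k^{\mathrm{MSE}}$ | Worst ratios of prediction risks and of coefficient MSEs |
| $V_S$, $E_j$ | Model subspace; span of the first $j$ coordinate vectors |
| $G_\lambda$, $F_\lambda$ | Minimal criterion value and maximal gain |
| $\hat S_\lambda$, $\hat\mu_\lambda$, $r_\lambda$ | Selected set, fit and risk in canonical form |
| $\omega_k$ | $\sqrt{\log k/k}$ |
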